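# Online Control of a Hidden State: The Exact Regret Rate under Adversarial Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study online control of a known, stable linear system observed through $S$ sensors. Costs are charged on the *unobserved state*, and the process noise, sensor noise and convex costs are all adversarial. Regret over $n$ rounds is then generally linear, and we determine its slope. We assume bounded convex noise sets that allow process noise in every direction, benchmark policies with fading memory, and an adversary who may add a linear price on the control. We prove that the minimax regret of an online controller equals, up to $\mathcal O(\sqrt{n\log N}\log n)$, that of an offline controller which is shown *all costs and sensor readings in advance*. Here $N$ is a covering number of the benchmark class, and $\log N\le\log S+\mathrm{polylog}(n)$ for single-sensor linear controllers in fixed dimension. The remainder is optimal up to the factor $\log n$, and the equivalence can fail without prices.

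For a fixed quadratic cost, with no prices, we find in closed form the best ratio of regret to noise energy that can be guaranteed against all stable single-sensor linear controllers. It is a noncausal smoothing level, and $q$ corrupted sensors have exactly the effect of deleting the $2q$ most useful ones. The $\sqrt n$ remainder is obtained through a minimax theorem. An explicit exponential-weights controller has remainder $\widetilde{\mathcal O}(n^{2/3})$.

## 1 Introduction

Consider a linear dynamical system observed through several sensors:

$$x_{t+1}=Ax_t+Bu_t+w_t,\qquad y_t^{(s)}=C^{(s)}x_t+v_t^{(s)},\quad s\in[S].\tag{LDS}$$

Classical control charges costs on the state $x_t$. Online control replaces statistical assumptions by a comparison with the best policy in hindsight [ABHKS19]. Under partial observation, however, it usually charges costs on the *measurements* [SSH20], because the learner must be able to evaluate its losses.

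Faw and Maguluri [FM26] draw attention to this difference. Against the best single-sensor linear dynamical controller, they prove regret $\mathcal O(\mathrm{polylog}(S)\sqrt n)$ in two settings. With stochastic noise of known covariance and quadratic costs, their guarantee concerns the true state. With adversarial noise, it concerns a fixed state estimator, since the true state is no longer identifiable.

We ask what can be guaranteed about the true state when the noise is adversarial. The controller faces two obstacles: it does not know the future, and even in hindsight it does not know the state. One would expect them to compound, since a learner that cannot evaluate its past losses seems poorly placed to adapt. We show that, to first order, the whole regret is due to the second obstacle.

### 1.1 Our Results

**Convex costs.** Let $\mathrm{On}_n$ be the minimax regret on the true state. Let $\mathrm{Off}_n$ be the minimax regret, against the same benchmark, of a controller that is shown all costs and all uncontrolled sensor readings before it starts.

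**Theorem 1.1** (Informal statement of Theorem 4.1). *Consider a known stable system, bounded convex noise sets allowing process noise in every direction, and a class of fading-memory policies with covering number $N\ge2$. Suppose the costs are convex and sub-quadratic, and may include a linear price on the control. Then there is a constant $\Lambda$, given by a variational formula, such that*

$$\Lambda n-\mathcal O(1)\le \mathrm{Off}_n\le \mathrm{On}_n\le \Lambda n+\mathcal O\big(\sqrt{n\log N}\,\log n\big).$$

For costs on measurements $\Lambda=0$, so the familiar $\sqrt n$ rate is a special case, up to logarithms. For single-sensor linear benchmarks the theorem also gives a dichotomy: the minimax regret is either linear or $\widetilde{\mathcal O}(\sqrt n)$.

**Quadratic costs and corrupted sensors.** The formula for $\Lambda$ contains no optimization over causal controllers, and this makes exact solutions possible.

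**Theorem 1.2** (Informal statement of Theorem 4.2). *Fix a stable system and a quadratic cost. Let the noise have bounded amplitude, and let $\mathcal E$ be its energy, not counting an unknown set of $q<S$ corrupted sensors. Against uniformly stable single-sensor linear controllers, regret $\gamma^*\mathcal E+\widetilde{\mathcal O}(\sqrt n)$ is achievable, where $\gamma^*$ is the explicit frequency-domain quantity (3). For every smaller constant this fails, already against some pair of such controllers.*

Adaptation is essential here. On a scalar example, every fixed stable linear controller has a constant at least $S+1$ times larger. We also solve the scalar problem with Lipschitz costs and amplitude bounds (Proposition 4.3).

**Algorithm.** Our controllers play a weighted average of the benchmark policies. They do not estimate the state. Each policy is instead scored under the explanation of the data that is most favorable to it. The main difficulty is that a later reading may rule out an explanation of much earlier rounds, so these scores are not sums of per-round losses.

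### 1.2 Related Works

The closest work is [FM26], whose model and benchmark we adopt. It builds on the Nature's-observations parametrization of [SSH20]. Xu [Xu26] considers general policy classes when the state is observed. Ye et al. [YZCDH26] prove a linear regret lower bound for state estimation from outputs when the model is unknown.

Goel and Hassibi [GH22] find the linear measurement-feedback controller with the best ratio of regret to noise energy against a clairvoyant benchmark. Our benchmark is the best causal policy in a class, and our controllers are unrestricted. The deletion of $2q$ sensors is the known criterion for whether secure estimation is possible [FTD14; NM18]. Theorem 1.2 shows that it also gives the exact regret constant.

Playing so that a weighted average of regrets is small is Blackwell's idea [Bla56]. Evaluating a strategy against all outcomes consistent with the signals comes from partial monitoring [Rus99; LMS08; Per11; KP17; Lat22]. In that literature each signal concerns one round, whereas here the dynamics couple all rounds. Our $\sqrt n$ bound starts from minimax duality and the martingale of posteriors [AM95; RV16; BDKP15; LS19]. We combine these with a cutting argument for trajectories and two multiscale recursions based on Glaeser's inequality [Gla63].

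## 2 Problem Setting

**System model.** The system (LDS) runs for $t=0,\dots,n-1$, and its matrices are known. Norms are Euclidean, except that $|y|=\max_s|y^{(s)}|$ for stacked outputs and sensor noises. We write $C$ for the stacked sensor matrix. Fix $\beta\ge1$, $\rho\in(0,1)$ and $r_0,R_0\in(0,\beta]$.

**Assumption 1** (Stability). $\|A^i\|\le\beta\rho^i$ for all $i\ge0$, and $\|B\|,\|C^{(s)}\|\le\beta$.

**Assumption 2** (Noise). A family $(\mathcal N_\theta,\psi_\theta)_{\theta\in\Theta}$ is given. Each $\mathcal N_\theta$ is convex, with
$$\{(w,0):|w|\le r_0\}\subseteq\mathcal N_\theta\subseteq\{(w,v):|w|,|v|\le\beta\},$$
and each $\psi_\theta:\mathcal N_\theta\to[0,\beta]$ is convex. A *scenario* $\sigma$ consists of an index $\theta$, an initial state with $|x_0|\le R_0$, and noises $(w_t,v_t)\in\mathcal N_\theta$. We write $\psi_t(\sigma)=\psi_\theta(w_t,v_t)$.

The hidden index $\theta$ can describe which sensors are honest. The allowance $\psi$ will be subtracted from the regret, which lets us treat bounds proportional to noise energy. The adversarial noise model of [FM26] has a single $\theta$ and $\psi=0$.

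Let $x_t^\sigma$ and $y_t^\sigma$ be the state and outputs of scenario $\sigma$ under zero control. A control sequence $u$ adds $\Delta_t(u)=\sum_{i<t}A^{t-1-i}Bu_i$ to the state. The controller can therefore compute the *readings* $y_t^{\rm nat}=y_t-C\Delta_t(u)=y_t^\sigma$, which do not depend on its actions.

**Control objective.** The cost at time $t$ is $c_t=f_t(x_t,y_t,u_t)+g_t(u_t)$, where the adversary chooses $f_t\in\mathcal F$ and $g_t\in\mathcal G$.

**Assumption 3** (Costs). $\mathcal F$ is a nonempty family of convex functions satisfying $|f(a)-f(b)|\le\beta(1+|a|+|b|)|a-b|$, where $|(x,y,u)|=|x|+|y|+|u|$. $\mathcal G$ is a nonempty family of convex $\Gamma$-Lipschitz functions.

We write
$$f_t[u;\sigma]=f_t\big(x_t^\sigma+\Delta_t(u),\,y_t^\sigma+C\Delta_t(u),\,u_t\big),\qquad c_t[u;\sigma]=f_t[u;\sigma]+g_t(u_t).$$
For a class $\Pi$ of policies with controls $u^\pi$,
$$\mathrm{Regret}=\sum_{t<n}c_t[u;\sigma]-\inf_{\pi\in\Pi}\sum_{t<n}c_t[u^\pi;\sigma].$$

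An *online* controller chooses $u_t$ from $y^{\rm nat}_0,\dots,y^{\rm nat}_t$ and the functions $(f_i,g_i)_{i<t}$. An *offline* controller chooses all of $u$ from all readings and all cost functions. Neither sees the state or the realized cost. Let $\mathrm{On}_n$ and $\mathrm{Off}_n$ be the infimum, over controllers of each kind, of
$$\sup_{\sigma,\,(f_t,g_t)}\Big(\mathrm{Regret}-\sum_{t<n}\psi_t(\sigma)\Big).$$
We consider deterministic controllers. By convexity, replacing a randomized controller by its mean cannot increase its expected cost.

**Comparator policy class.** A policy is a fixed map $u_t^\pi=\pi(y_t^{\rm nat},y_{t-1}^{\rm nat},\dots)$, with zero readings at negative times.

**Assumption 4** (Fading memory). Every $\pi\in\Pi$ satisfies $|\pi(0)|\le\beta$ and $|\pi(a)-\pi(b)|\le\beta\sum_{j\ge0}\rho^j|a_j-b_j|$. There is a subset $\Pi_0\subseteq\Pi$ of finite size $N$ that approximates every policy to within $1/n$, uniformly over possible readings. We put $H=\max\{1,\log N\}$.

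A single-sensor linear dynamical controller in the class of [FM26] has the form $u_t=\sum_jM_jy_{t-j}^{{\rm nat},(s)}$ with $\|M_j\|\le\beta\rho^j$ [FM26, Claim D.1]. Keeping $\mathcal O(\log n)$ coefficients and rounding their entries gives
$$H\le\log S+\mathcal O\big(d^2\log^2(dn)\big),$$
where $d$ bounds the dimensions of the control and of each sensor.

All benchmark controls are bounded by some $U=U(\beta,\rho)$. On sequences with $|u_t|\le U+1$, the map $u\mapsto\sum_tf_t[u;\sigma]$ is Lipschitz for the norm $\sum_t|u_t|$, with a constant $\Gamma_0=\Gamma_0(\beta,\rho)$. Our general lower bound uses one more condition.

**Assumption 5** (Prices). $\mathcal G$ contains $u\mapsto\langle g,u\rangle$ for every $|g|\le\Gamma_0$.

Throughout, $K$ is a constant that may change from line to line. It depends only on $\beta,\rho,r_0,\Gamma$. In particular it does not otherwise depend on $n$, $S$, $\Theta$ or the dimensions.

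## 3 Online Hidden-State Control Algorithm

A scenario $\sigma$ *explains* the readings on an interval $I$ if $y_t^\sigma=y_t^{\rm nat}$ for all $t\in I$. For the controls $u$ actually played, define
$$r_t(\pi,\sigma)=c_t[u;\sigma]-c_t[u^\pi;\sigma]-\psi_t(\sigma),\qquad \bar r_I(\pi)=\sup_{\sigma\text{ explains }y^{\rm nat}\text{ on }I}\ \sum_{t\in I}r_t(\pi,\sigma).\tag{1}$$
The controls $u^\pi$ are always computed from the actual readings. If $|u_t|\le U$ for all $t$, then $|r_t|\le K$.

> **Algorithm 1** Averaging with worst-case explanations
>
> **Input:** block length $L$ and step size $\eta$. Let $p$ be uniform on $\Pi_0$.
>
> **For** each consecutive block $I$ of $L$ rounds:
> 1. At each $t\in I$, compute $y_t^{\rm nat}$ and play $u_t=\sum_\pi p(\pi)u_t^\pi$.
> 2. At the end of the block, compute $\bar r_I(\pi)$ for every $\pi\in\Pi_0$.
> 3. Update $p(\pi)\propto p(\pi)\exp(\eta\,\bar r_I(\pi))$.

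**Phase 1: Control execution.** Playing the average makes the weighted regret nonpositive if all policies are evaluated in the same scenario. A positive weighted regret arises only when different policies receive different explanations. The next definition measures how large it can be.

**Definition 3.1** (Gap). Fix readings, functions $f_t\in\mathcal F$ and an interval $I$. A *mixture on $I$* is a finitely supported random pair $(\pi,\sigma)$, where $\pi\in\Pi$ and $\sigma$ explains the readings on $I$. With $\bar u=\mathbb E u^\pi$, its *gap* is
$$\mathbb E\sum_{t\in I}\big(f_t[\bar u;\sigma]-f_t[u^\pi;\sigma]-\psi_t(\sigma)\big).$$
$\mathrm{Gap}_n$ is the supremum of the gap over all readings, functions and mixtures, for $I=[0,n)$.

**Phase 2: Cost estimation.** The true scenario explains every block. Hence $\sum_I\bar r_I(\pi)$ is an observable upper bound on the regret against $\pi$, less the allowance.

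**Phase 3: Control policy update.** The update is exponential weights. The controller with remainder $\sqrt n$ also plays weighted averages, but changes its weights every round according to a minimax rule (Appendix C.2).

## 4 Main Results and Proof Sketch

**Regime 1: Convex costs.**

**Theorem 4.1.** *Under Assumptions 1–4, the limit*
$$\Lambda=\lim_{n\to\infty}\mathrm{Gap}_n/n\tag{2}$$
*exists, and the following hold for $n\ge2$.*

1. *$\mathrm{On}_n\le\Lambda n+K\sqrt{nH}\,\log n$.*
2. *If Assumption 5 also holds, then $\mathrm{On}_n\ge\mathrm{Off}_n=\mathrm{Gap}_n\ge\Lambda n-K$.*
3. *With $L=\lceil(n/H)^{1/3}\rceil$ and $\eta=\sqrt{H/(nL)}$, Algorithm 1 guarantees $\mathrm{Regret}-\sum_t\psi_t(\sigma)\le\Lambda n+Kn^{2/3}H^{1/3}$.*

If $\psi=0$ then $\Lambda\ge0$, by taking a deterministic mixture. If in addition the costs depend only on $(y,u)$, Jensen's inequality gives $\Lambda=0$. Appendix E shows that a remainder of order $\sqrt{nH}$ can be necessary, and that $\mathrm{On}_n-\mathrm{Off}_n$ can be linear without Assumption 5.

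**Regime 2: Quadratic costs and corrupted sensors.** Fix the cost $x^\top Qx+u^\top Ru$ with $Q\succeq0$ and $R\succ0$, and take $\mathcal G=\{0\}$. Let $|w_t|\le R_w$ and $|v_t|\le R_v$, for any fixed positive bounds. Fix $0\le q<S$. For a set $\theta$ of $S-q$ sensors, put
$$\mathcal E_\theta=\sum_{t<n}\Big(|w_t|^2+\sum_{s\in\theta}|v_t^{(s)}|^2\Big).$$
For $|z|=1$ and $\mathcal T\subseteq[S]$, define
$$G=(zI-A)^{-1}B,\qquad W=G^*QG+R,\qquad \Phi=W^{-1/2}G^*Q,$$
$$P_{\mathcal T}=(zI-A)^*(zI-A)+\sum_{s\in\mathcal T}C^{(s)\top}C^{(s)},$$
and
$$\gamma^*=\max_{|\mathcal T|=(S-2q)_+}\ \max_{|z|=1}\ \lambda_{\max}\big(\Phi P_{\mathcal T}^{-1}\Phi^*\big).\tag{3}$$
The matrix $P_{\mathcal T}^{-1}$ is the error spectrum of the least-squares smoother that uses the sensors in $\mathcal T$. The factor $\Phi$ converts state error into excess control cost.

**Theorem 4.2.** *Suppose Assumption 1 holds.*

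1. *For every $\Pi$ satisfying Assumption 4, some online controller guarantees*
$$\mathrm{Regret}\le\gamma^*\min_{|\theta|=S-q}\mathcal E_\theta+\mathcal O\big(\sqrt{nH}\,\log n\big).$$
*The implied constant depends on the system, the cost and the bounds, but not on $n$ or $N$.*
2. *For every $0\le\gamma<\gamma^*$ there are $c>0$ and a class of two policies, each of the form $u_t=M_0y_t^{{\rm nat},(s)}+M_1y_{t-1}^{{\rm nat},(s)}$, with the following property. For all large $n$, every controller, even an offline one, has $\mathrm{Regret}\ge\gamma\mathcal E_\theta+cn$ for some noise sequence and some $\theta$.*

Theorem 4.1 also gives explicit answers for nonsmooth costs.

**Proposition 4.3.** *Let the state, control and sensors be scalar, with $|A|<1$, $B\ne0$, $|C^{(1)}|\ge\dots\ge|C^{(S)}|>0$ and $2q<S$. Let $|w_t|\le R_w$, and let $|v_t^{(s)}|\le R_v$ on an unknown set of $S-q$ sensors. Let the bounds on $x_0$ and on the other sensors be sufficiently large. Take $\psi=0$, and let $\mathcal F$ be the convex $1$-Lipschitz functions of $x$. Then every class satisfying Assumption 4 has*
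$$\Lambda\le\delta^*:=\min\Big\{\frac{R_w}{1-|A|},\ \frac{R_v}{|C^{(2q+1)}|}\Big\},$$
*and classes of two single-sensor linear policies come arbitrarily close to $\delta^*$.*

### 4.1 Proof sketch for Theorem 4.1

**Bounding the offline regret.** Given a mixture, the adversary chooses prices that make $\bar u$ the best response. The prices do not change the gap, because $\bar u=\mathbb Eu^\pi$. So even an offline controller loses the gap.

**Bounding the gap on an interval.** We multiply all explanations on an interval by one window function. They still have identical readings, and now begin and end at rest, so they can be repeated periodically. It follows that every mixture on every interval $I$ has gap at most $\Lambda|I|+K$. This is enough to analyze Algorithm 1.

**Bounding the cost of learning.** By minimax duality we may assume a prior on the adversary and use the posterior of the benchmark policy as our weights. The posterior moves little in total, but two problems remain. The interval bound concerns *constant* weights, and explanations are selected *in hindsight*.

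In each problem the relevant slack is a nonnegative polynomial of degree at most two in the weights. The square root of such a polynomial is Lipschitz in Hellinger distance. A change of weights can therefore hurt much only where there is already much slack. Applying this at every dyadic scale costs $\mathcal O(\sqrt{nH})$ per scale.

## Conclusion and Future Work

Under Assumptions 1–5, knowing the future improves the minimax regret on a hidden state by at most $\mathcal O(\sqrt{nH}\log n)$. The linear term is determined by which trajectories the sensors cannot distinguish.

Our $\sqrt n$ controller is not explicit, and we do not claim that Algorithm 1 runs in polynomial time. An explicit controller with the optimal remainder is the main open problem. Unknown dynamics, and process noise confined to a subspace, also lie outside our proof.

## Overview of Appendix

Appendix A collects three tools. Appendices B and C prove Theorem 4.1. Appendix D proves the closed forms, and Appendix E gives the examples.

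## A Auxiliary Results

**Lemma A.1** (Minimax, [Fan53]). *Let $X$ be a nonempty compact convex subset of a Hausdorff topological vector space. For any family $(F_a)$ of continuous convex functions on $X$,*
$$\min_{x\in X}\sup_aF_a(x)=\sup_\mu\min_{x\in X}\mathbb E_{a\sim\mu}F_a(x),$$
*where $\mu$ ranges over finitely supported distributions.*

For probability vectors write $\mathsf h(p,p')=\|\sqrt p-\sqrt{p'}\|_2$. Recall that $\|p-p'\|_1\le2\mathsf h(p,p')$ and $\mathsf h(p,p')^2\le\mathrm{KL}(p'\|p)$.

**Lemma A.2** (Posterior movement). *Let $p_0,\dots,p_n$ be the conditional laws of an $N$-valued random variable along a filtration. For deterministic times $t_0<t_1<\cdots$,*
$$\sum_i\mathbb E\,\mathsf h(p_{t_i},p_{t_{i+1}})^2\le H.$$
*In particular, $\mathbb E\sum_{t<n}\|p_{t+1}-p_t\|_1\le2\sqrt{nH}$.*

*Proof.* The quantity $\mathbb E\,\mathrm{KL}(p_{t_{i+1}}\|p_{t_i})$ is the decrease in conditional entropy between the two times. These decreases sum to at most $\log N$. The last claim follows by Cauchy–Schwarz. □

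**Lemma A.3** (Slack is stable). *Let $D$ be a polynomial of degree at most two, with $0\le D\le M$ on the simplex. For all probability vectors $p,p'$ and all $\alpha>0$,*
$$D(p')\ge(1-\alpha)D(p)-25M\,\mathsf h(p,p')^2/\alpha.$$

*Proof.* Assume $p\ne p'$. Parametrize the great circle through $\sqrt p$ and $\sqrt{p'}$ by arc length $\tau$. Squaring coordinates gives a probability vector $p(\tau)$ for every real $\tau$. The function $F(\tau)=D(p(\tau))$ is a trigonometric polynomial of degree at most four with values in $[0,M]$. Bernstein's inequality gives $|F''|\le16M$.

Thus $0\le F(\tau)+F'(\tau)a+8Ma^2$ for all real $a$, which yields Glaeser's inequality $(F')^2\le32MF$. So $\sqrt F$ is $\sqrt{8M}$-Lipschitz. The shorter arc is at most $\pi/2$ times its chord, hence
$$|\sqrt{D(p)}-\sqrt{D(p')}|\le5\sqrt M\,\mathsf h(p,p').$$
Finally, use $a^2-b^2\le2a|a-b|\le\alpha a^2+(a-b)^2/\alpha$ with $a=\sqrt{D(p)}$ and $b=\sqrt{D(p')}$. □

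## B The Offline Problem

**Lemma B.1** (Duality). *$\mathrm{Off}_n\le\mathrm{Gap}_n$, with equality under Assumption 5.*

*Proof.* Fix the readings and costs. Apply Lemma A.1 to the set $\{u:|u_t|\le U\}$ and the functions $\sum_tr_t(\pi,\sigma)$, indexed by policies and explanations on $[0,n)$. Against any mixture, play $\bar u$. Since $g_t(\bar u_t)\le\mathbb Eg_t(u_t^\pi)$, the expected value is at most $\mathrm{Gap}_n$. This proves the inequality.

Conversely, fix readings, functions $f_t$ and a mixture. Let $-(g_t)_t$ be a subgradient at $\bar u$ of the convex function $F(u)=\mathbb E\sum_tf_t[u;\sigma]$. Then $|g_t|\le\Gamma_0$, so the prices $\langle g_t,\cdot\rangle$ are allowed. An offline controller sees the same data for every realization of the mixture, and plays a single sequence $u$. We have
$$F(u)+\sum_t\langle g_t,u_t-\mathbb Eu_t^\pi\rangle\ge F(\bar u).$$
Hence $\mathbb E\sum_tr_t(\pi,\sigma)$ is at least the gap of the mixture. □

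**Lemma B.2** (Cut and repeat). *For every $k\ge1$, the gap of any mixture on any interval of length $\ell$ is at most $\mathrm{Gap}_{k\ell}/k+K$.*

*Proof.* Relabel the interval as $[0,\ell)$, so that the earlier history lies at negative times. Let $X=X(\beta,\rho)$ bound all uncontrolled states. Put $\epsilon=\min\{1/2,\,r_0/(2X)\}$ and
$$e_t=(1-\epsilon)^{\min\{t,\ell-t\}},\qquad\varphi_t=1-e_t\qquad(0\le t\le\ell).$$
Then $\varphi_0=\varphi_\ell=0$, $\sum_te_t\le2/\epsilon$ and $|\varphi_{t+1}-\varphi_t|\le2\epsilon e_t$.

For each scenario in the mixture, define
$$x_t'=\varphi_tx_t^\sigma,\qquad w_t'=\varphi_tw_t+(\varphi_{t+1}-\varphi_t)x_{t+1}^\sigma,\qquad v_t'=\varphi_tv_t.$$
Then $x_{t+1}'=Ax_t'+w_t'$ and $x_0'=x_\ell'=0$. The outputs are $\varphi_ty_t^{\rm nat}$, the same for every scenario. Moreover,
$$(w_t',v_t')=\varphi_t(w_t,v_t)+e_t(w_t^0,0)\qquad\text{with }|w_t^0|\le2\epsilon X\le r_0.$$
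By convexity, the new noise lies in $\mathcal N_\theta$ and its allowance is at most $\psi_t(\sigma)+\beta e_t$.

Repeat this noise and the functions $f_t$ a total of $k$ times, keeping the same $\pi$ and $\theta$. The result is a mixture on $[0,k\ell)$.

Compare position $t$ of any copy with position $t$ of the original interval.

- The uncontrolled states and outputs differ by at most $Ke_t$.
- By Assumption 4, the controls of each policy, and hence their averages, differ by at most $b_t=K(\rho^t+\sum_{j=0}^t\rho^je_{t-j})$.
- By Assumption 1, the corresponding responses $\Delta_t$ differ by at most $K(\rho^t+\sum_{j=0}^{t-1}\rho^jb_{t-1-j})$.

Each bound sums over $t$ to at most $K$. The functions $f_t$ are $K$-Lipschitz on the bounded region involved. So each copy contributes at least the original gap minus $K$. □

**Lemma B.3** (The rate). *The limit (2) exists, $|\Lambda|\le K$, and $|\mathrm{Gap}_\ell-\Lambda\ell|\le K$ for all $\ell$. There is a constant $K_0$ such that every mixture on every interval $I$ satisfies*
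$$\mathbb E\sum_{t\in I}\big(c_t[\bar u;\sigma]-c_t[u^\pi;\sigma]-\psi_t(\sigma)\big)\le\Lambda|I|+K_0.\tag{4}$$

*Proof.* Lemma B.2 gives $\mathrm{Gap}_\ell\le\mathrm{Gap}_{k\ell}/k+K$. Cutting $[0,k\ell)$ into $k$ intervals and applying the lemma with one repetition to each gives $\mathrm{Gap}_{k\ell}\le k(\mathrm{Gap}_\ell+K)$. Comparing both $\mathrm{Gap}_k/k$ and $\mathrm{Gap}_\ell/\ell$ with $\mathrm{Gap}_{k\ell}/(k\ell)$, we obtain
$$\Big|\frac{\mathrm{Gap}_k}k-\frac{\mathrm{Gap}_\ell}\ell\Big|\le\frac Kk+\frac K\ell.$$
So the limit exists, and letting $k\to\infty$ gives the stated bound. Also $|\mathrm{Gap}_\ell|\le K\ell$. Finally, Jensen's inequality for $g_t$ shows that the left side of (4) is at most the gap, which is at most $\mathrm{Gap}_{|I|}+K$. □

Lemmas B.1 and B.3 prove Theorem 4.1(2).

## C Regret Bound: Deferred Proofs

Replacing a policy by its approximation in $\Pi_0$ changes its total cost by at most $K$. It therefore suffices to bound $\sum_tr_t(\pi,\sigma)$ for $\pi\in\Pi_0$ and the true scenario $\sigma$. We assume $H\le n$, since otherwise the bounds follow from $|r_t|,|\Lambda|\le K$. For a probability vector $p$ on $\Pi_0$, write $u^p=\sum_\pi p(\pi)u^\pi$.

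### C.1 Proof of Theorem 4.1(3)

Consider a block $I$ that starts at time $a$ and uses weights $p$. On this block $u_t=u_t^p$ and $|\Delta_t(u)-\Delta_t(u^p)|\le K\rho^{t-a}$. Apply (4) with $\pi\sim p$ and an arbitrary explanation for each $\pi$. Taking the supremum over these explanations gives
$$\langle p,\bar r_I\rangle\le\Lambda|I|+K.$$
There are $\lceil n/L\rceil$ blocks, and $|\bar r_I|\le KL$. For $m$ rounds with gains in $[-b,b]$, exponential weights has regret at most $(\log N)/\eta+\eta mb^2/2$ [CL06, Theorem 2.2]. Hence
$$\sum_tr_t(\pi,\sigma)\le\sum_I\bar r_I(\pi)\le\Lambda n+K\frac nL+\frac H\eta+K\eta nL.$$
The stated choices of $L$ and $\eta$ finish the proof. □

### C.2 Reduction to a prior

A *weighting rule* assigns a probability vector $p_t$ on $\Pi_0$ to every possible history at time $t$, and plays $u_t=u_t^{p_t}$. The set of rules is a product of simplices, so it is convex and compact in the product topology. For a fixed scenario, cost sequence and policy, $\sum_tr_t$ is a continuous convex function of $n$ coordinates of the rule. Here we use that the readings do not depend on the controls.

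By Lemma A.1, it suffices to prove the following. For every finitely supported random triple $(\sigma^*,\text{costs},\pi^*)$ with $\pi^*\in\Pi_0$, some rule satisfies
$$\mathbb E\sum_tr_t(\pi^*,\sigma^*)\le\Lambda n+K\sqrt{nH}\log n.\tag{5}$$

Let $\mathcal H_t$ be the information available when $u_t$ is chosen, and let $\mathcal H_n$ consist of all readings and costs. We use the rule
$$p_t=\text{the law of }\pi^*\text{ given }\mathcal H_t.$$
For the rest of this appendix, the supremum in (1) is restricted to the finitely many possible values of $\sigma^*$. It is then attained. For $I=[I^-,I^+)$, the vector $\bar r_I$ is $\mathcal H_{I^+}$-measurable.

Let $\mathcal D_j$ partition $[0,n)$ into consecutive intervals of length $2^j$, with the last possibly shorter. For $I\in\mathcal D_j$, let $\hat I\in\mathcal D_{j+1}$ be the interval containing it. We use only levels with $2^j\le\sqrt{n/H}$, and set
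$$E=\sqrt{nH},\qquad\alpha_j=2^{j-1}\sqrt{H/n}.$$
For such levels $j$ and $J$,
$$\alpha_j|\mathcal D_j|\le E,\qquad2^jH/\alpha_j=2E,\qquad\sum_{j<J}\alpha_j\le\tfrac12.\tag{6}$$
Corresponding endpoints of $I$ and $\hat I$ are either equal or consecutive endpoints of $\mathcal D_j$. Lemma A.2 therefore gives
$$\mathbb E\sum_{I\in\mathcal D_j}\mathsf h(p_{\hat I^-},p_{I^-})^2\le H,\qquad\mathbb E\sum_{I\in\mathcal D_j}\mathsf h(p_{I^+},p_{\hat I^+})^2\le H.\tag{7}$$

### C.3 Error due to moving weights

Fix a level $J$. For each $I\in\mathcal D_J$ and each $\pi$, choose an explanation $\sigma_{I,\pi}$ that attains $\bar r_I(\pi)$. For $t\in I$ write $r_t^J(\pi)=r_t(\pi,\sigma_{I,\pi})$. This vector may depend on data revealed after time $t$.

**Lemma C.1.** $\ \mathbb E\sum_t\langle p_t,r_t^J\rangle\le\Lambda n+K\big(n2^{-J}+(J+1)E\big)$.

*Proof.* Let $\zeta_t(u)=(\Delta_t(u),u_t)$. For $t\in I\in\mathcal D_J$, the cost $c_t[\,\cdot\,;\sigma_{I,\pi}]$ is a convex function of $\zeta_t$. Let $\xi_{t,\pi}$ be a subgradient at the point $\zeta_t(u)$ actually reached, so that $|\xi_{t,\pi}|\le K$. Define
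$$h_t(p)=\sum_\pi p(\pi)\Big(r_t^J(\pi)+\big\langle\xi_{t,\pi},\,\zeta_t(u^p)-\zeta_t(u)\big\rangle\Big).$$
This is a polynomial of degree at most two in $p$, bounded by $K$ on the simplex. By convexity,
$$h_t(p)\le\sum_\pi p(\pi)\big(c_t[u^p;\sigma_{I,\pi}]-c_t[u^\pi;\sigma_{I,\pi}]-\psi_t(\sigma_{I,\pi})\big).$$
An explanation on an interval is also an explanation on each subinterval. So (4) shows that, for every $j\le J$, every $I\in\mathcal D_j$ and every $p$,
$$D_I(p):=\Lambda|I|+K_0-\sum_{t\in I}h_t(p)\in[0,K2^j].$$
This holds for every realization of the data.

Put $a_j=\mathbb E\sum_{I\in\mathcal D_j}\sum_{t\in I}h_t(p_{I^-})-\Lambda n$. Then $a_J\le K_0|\mathcal D_J|\le Kn2^{-J}$. For $j<J$, apply Lemma A.3 to $D_I$ with $p=p_{\hat I^-}$, $p'=p_{I^-}$ and $\alpha=\alpha_j$. Summing over $I\in\mathcal D_j$, taking expectations and using (7) gives
$$K_0|\mathcal D_j|-a_j\ge(1-\alpha_j)\big(K_0|\mathcal D_j|-a_{j+1}\big)-K2^jH/\alpha_j.$$
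By (6), $a_j\le(a_{j+1})_+ +KE$. Therefore
$$a_0=\mathbb E\sum_th_t(p_t)-\Lambda n\le K(n2^{-J}+JE).$$

Since $u_t=u_t^{p_t}$, we also have
$$|h_t(p_t)-\langle p_t,r_t^J\rangle|\le K|\Delta_t(u^{p_t})-\Delta_t(u)|\le K\sum_{i=1}^t\rho^{i-1}\|p_t-p_{t-i}\|_1.$$
The sum of the right side over $t$ is at most $K\sum_t\|p_{t+1}-p_t\|_1$. Its expectation is at most $KE$ by Lemma A.2. □

### C.4 Error due to hindsight explanations

Define
$$\mu_j=\mathbb E\sum_{I\in\mathcal D_j}\langle p_{I^+},\bar r_I\rangle-\Lambda n=\mathbb E\sum_{I\in\mathcal D_j}\bar r_I(\pi^*)-\Lambda n.$$
The second equality uses the measurability of $\bar r_I$. Since $\sigma^*$ explains every interval, the left side of (5) is at most $\Lambda n+\mu_j$ for every $j$.

**Lemma C.2.** *There is a constant $K_1$ such that, whenever $2^J\le\sqrt{n/H}$,*
$$\mu_J\le K_1\big(n2^{-J}+(J+1)E\big)+\sum_{j<J}\alpha_j(\mu_j)_+.$$

*Proof.* For $j\le J$ put
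$$\tau_j=\mathbb E\sum_{I\in\mathcal D_j}\sum_{t\in I}\langle p_{I^+},r_t^J\rangle-\Lambda n.$$
By the choice of explanations, $\tau_J=\mu_J$. At level zero the weights are $p_{t+1}$. Replacing them by $p_t$ costs at most $KE$ by Lemma A.2, so Lemma C.1 gives
$$\tau_0\le K\big(n2^{-J}+(J+1)E\big).$$

Fix $j<J$. For $I\in\mathcal D_j$, consider the linear function
$$D_I'(p)=\Big\langle p,\ \bar r_I-\sum_{t\in I}r_t^J\Big\rangle.$$
The explanations chosen at level $J$ are among those in the maximum defining $\bar r_I$. Hence $D_I'$ takes values in $[0,K2^j]$ on the simplex. The martingale property gives $\mathbb E\langle p_{\hat I^+},\bar r_I\rangle=\mathbb E\langle p_{I^+},\bar r_I\rangle$. It follows that
$$\mathbb E\sum_{I\in\mathcal D_j}D_I'(p_{I^+})=\mu_j-\tau_j,\qquad\mathbb E\sum_{I\in\mathcal D_j}D_I'(p_{\hat I^+})=\mu_j-\tau_{j+1}.$$
Lemma A.3, together with (6) and (7), now yields
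$$\mu_j-\tau_{j+1}\ge(1-\alpha_j)(\mu_j-\tau_j)-KE.$$
Thus $(\tau_{j+1})_+\le(\tau_j)_+ +\alpha_j(\mu_j)_+ +KE$. Summing over $j<J$ proves the lemma. □

### C.5 Proof of Theorem 4.1(1)

We show by induction that $\mu_J\le K_1n2^{-J}+3K_1(J+1)E$. If this holds at all lower levels, then $\alpha_jn2^{-j}=E/2$ and (6) give
$$\sum_{j<J}\alpha_j(\mu_j)_+\le\tfrac12K_1JE+\tfrac32K_1JE.$$
Lemma C.2 then gives the claim at level $J$. The same argument covers $J=0$, where the sum is empty.

Take the largest $J$ with $2^J\le\sqrt{n/H}$. Then $n2^{-J}\le2E$ and $J+1\le K\log n$. This proves (5). □

## D Closed Forms

In this appendix $\mathcal O(1)$ denotes a quantity bounded independently of $n$.

### D.1 Proof of Theorem 4.2(1)

Take $\psi_\theta(w,v)=\gamma^*(|w|^2+\sum_{s\in\theta}|v^{(s)}|^2)$, and enlarge $\beta$ so that Assumptions 2 and 3 hold. By Theorem 4.1(1), it suffices to show $\mathrm{Gap}_n\le\mathcal O(1)$.

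Fix a mixture on $[0,n)$. Put $a=u^\pi-\bar u$ and $b=x^\sigma-\mathbb Ex^\sigma$ on $[0,n)$, and extend both by zero. Regard $G,W,\Phi$ as convolution operators on $\ell_2(\mathbb Z)$. Expand the quadratic cost around $\bar u$. Since $\mathbb Ea=0$, the linear terms with deterministic coefficients vanish in expectation. The part of $Ga$ after time $n-1$ has energy $\mathcal O(1)$. Hence
$$\mathbb E\sum_t\big(f[\bar u;\sigma]-f[u^\pi;\sigma]\big)=\mathbb E\big[-2\langle G^*Qb,a\rangle-\langle a,Wa\rangle\big]+\mathcal O(1)\le\mathbb E\|\Phi b\|^2+\mathcal O(1).$$

Let $\sigma'$ be an independent copy of $\sigma$. Let $e=x^\sigma-x^{\sigma'}$ on $[0,n)$, extended by zero. Then $\mathbb E\|\Phi b\|^2=\frac12\mathbb E\|\Phi e\|^2$. Except at the two boundary times, $e_{t+1}-Ae_t=w_t-w_t'$. Since the readings agree, $C^{(s)}e_t=v_t'^{(s)}-v_t^{(s)}$ on $[0,n)$.

The set $\theta\cap\theta'$ has at least $(S-2q)_+$ elements, so (3) gives $\Phi^*\Phi\preceq\gamma^*P_{\theta\cap\theta'}$ on the unit circle. Let $\nu$ be the Euclidean vector of all noises of $\sigma$, with the sensors outside $\theta$ set to zero, and define $\nu'$ likewise. Parseval's identity gives
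$$\|\Phi e\|^2\le\gamma^*\Big(\|w-w'\|^2+\sum_{s\in\theta\cap\theta'}\|v^{(s)}-v'^{(s)}\|^2\Big)+\mathcal O(1)\le\gamma^*\|\nu-\nu'\|^2+\mathcal O(1).$$
As in the usual proof of Kirszbraun's extension theorem, we now use $\frac12\mathbb E\|\nu-\nu'\|^2\le\mathbb E\|\nu\|^2$. Since $\gamma^*\|\nu\|^2=\sum_t\psi_t(\sigma)$, the gap is at most $\mathcal O(1)$, uniformly over mixtures. □

### D.2 Proof of Theorem 4.2(2)

By continuity, there are a set $\mathcal T$ of size $(S-2q)_+$, a non-real $z$ on the unit circle, and a complex vector $e$ with $|\Phi e|^2>\gamma e^*P_{\mathcal T}e$. Choose sets $\theta_+,\theta_-$ of size $S-q$ with intersection $\mathcal T$. Put $o^{(s)}=\pm C^{(s)}e$ for $s\in\theta_\pm\setminus\mathcal T$, and $o^{(s)}=0$ otherwise. Then
$$\epsilon_\pm:=|(zI-A)e|^2+\sum_{s\in\theta_\pm}|o^{(s)}\mp C^{(s)}e|^2=e^*P_{\mathcal T}e.$$
Perturb $o$ slightly so that every $o^{(s)}\ne0$, while keeping $|\Phi e|^2>\gamma\epsilon_\pm$.

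Consider the two scenarios
$$x_t^\pm=\pm\mathrm{Re}(ez^t),\qquad w_t^\pm=\pm\mathrm{Re}\big((zI-A)ez^t\big),\qquad v_t^\pm=\mathrm{Re}\big((o\mp Ce)z^t\big).$$
Scaling $e$ and $o$ by a common small factor makes them satisfy the amplitude bounds. Both have readings $\mathrm{Re}(oz^t)$, and $\mathcal E_{\theta_\pm}=\frac n2\epsilon_\pm+\mathcal O(1)$.

Pick $s_\pm\in\theta_\pm$. Since $z$ is not real, every complex matrix equals $M_0+M_1z^{-1}$ for some real $M_0,M_1$. Choose the policy $\pi_\pm$ on sensor $s_\pm$ so that
$$(M_0+M_1z^{-1})\,o^{(s_\pm)}=\mp W^{-1}G^*Qe.$$
Completing the square shows that its cost in scenario $\pm$ is $\frac n2(e^*Qe-|\Phi e|^2)+\mathcal O(1)$.

Any controller plays the same sequence in both scenarios. The cross terms cancel on averaging, so its average cost is at least $\sum_t(x_t^+)^\top Qx_t^+=\frac n2e^*Qe+\mathcal O(1)$. In one of the two scenarios its regret is therefore at least $\frac n2|\Phi e|^2-\mathcal O(1)$. This exceeds $\gamma\mathcal E_{\theta_\pm}$ by a positive multiple of $n$ for large $n$. □

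### D.3 Proof of Proposition 4.3

Fix a mixture. By Jensen's inequality, $\mathbb Ef_t[u^\pi;\sigma]\ge f_t(\mathbb Ex_t^\sigma+\Delta_t(\bar u))$. So round $t$ contributes at most $\mathbb E|x_t^\sigma-\mathbb Ex_t^\sigma|$ to the gap. This is at most half the range of $x_t^\sigma$.

The dynamics give $|x_t^\sigma|\le R_w/(1-|A|)+R_0|A|^t$. Any two explanations share an honest sensor among the first $2q+1$, so their states differ by at most $2R_v/|C^{(2q+1)}|$. Thus $\Lambda\le\delta^*$.

Conversely, fix $0<\delta<\delta^*$. Let $\varsigma=1$ if $A\ge0$ and $\varsigma=-1$ otherwise. The trajectories $x_t^\pm=\pm\delta\varsigma^t$ need process noise of size $\delta(1-|A|)\le R_w$. Assign readings as follows.

- Sensors $1,\dots,q$ read $C^{(s)}x_t^+$.
- Sensors $q+1,\dots,2q$ read $C^{(s)}x_t^-$.
- The remaining sensors read $\epsilon\varsigma^t$, where $\epsilon=R_v-|C^{(2q+1)}|\delta>0$.

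Each trajectory explains these readings with at most $q$ corrupted sensors. The policy
$$u_t=\mp\frac{\delta(\varsigma-A)}{B\epsilon}\,y_t^{{\rm nat},(S)}$$
cancels $x_t^\pm$ up to a geometrically decaying term. The uniform mixture of the two cases has $\bar u=0$. For $f_t(x)=|x|$ its gap is $\delta n-\mathcal O(1)$. □

## E Examples

**The remainder is necessary.** Take scalar sensors with $C^{(s)}=0$ and $|v|\le1$. Let $\psi=0$ and $\mathcal F=\{0\}$, and use the $S$ policies $u_t=y_t^{(s)}$. Then $\Lambda=0$. Let the sensor noises be independent random signs, and let $g_t(u)=\pm\Gamma_0u$ with independent random signs. Every online controller has expected cost zero. The costs of the policies are $\Gamma_0$ times $S$ independent simple random walks. Hence $\mathrm{On}_n=\Omega(\sqrt{n\log S})$ for $2\le S\le2^n$.

**Prices are necessary.** Take $A=0$, $B=1$, one sensor with $C=0$, and $|w|,|v|\le1$. Let $\psi=0$, $\mathcal F=\{(x)_+,(-x)_+\}$, $\mathcal G=\{0\}$ and $\Pi=\{u_t=\pm y_t\}$. An offline controller knows $f_{t+1}$ and makes it vanish by playing $-1$ or $+1$. Thus $\mathrm{Off}_n\le0$.

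Now let $x_0=0$, $v_t\equiv1$ and $w_t\equiv-b$ for one hidden random sign $b$. Draw the $f_t$ independently and uniformly. The policy $u_t=by_t$ has cost zero. An online controller has expected cost $\frac12\mathbb E|u_t-b|\ge\frac12$ in round $t+1$. Hence $\mathrm{On}_n\ge(n-1)/2$.

**Linear controllers lose a factor $S+1$.** In Regime 2 take $A=0$, $B=C^{(s)}=Q=R=1$ and $q=0$. Then (3) gives $\gamma^*=\frac1{2(S+1)}$. Up to a boundary term, the total cost is
$$\sum_t\Big(2\big(u_t+\tfrac12w_t\big)^2+\tfrac12w_t^2\Big).$$
When $v=0$, a fixed stable linear controller makes $u$ a strictly causal filter of $w$. The transfer function from $w$ to $u+\frac12w$ then has mean $\frac12$ on the unit circle, so its modulus is at least $\frac12$ at some frequency $\omega$.

Take $w_t=R_w\cos\omega t$. The policy $u_t=-(\cos\omega)\,y_t^{{\rm nat},(1)}+\frac12y_{t-1}^{{\rm nat},(1)}$ achieves $u_t=-\frac12w_t$ for $t\ge2$. Against the class of these policies, the linear controller therefore has regret at least $\frac12\mathcal E_{[S]}-\mathcal O(1)$. Its constant is at least $(S+1)\gamma^*$.
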